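# On the Complexity of Estimating Quantum Rényi Divergences: Tight Bounds for Every Full-Rank Reference and Every Finite Order Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies of an unknown quantum state $\rho$ are needed to estimate its sandwiched Rényi divergence from a known full-rank state $\sigma$, when collective measurements are allowed. For every finite order $\alpha>1$, every such $\sigma$ and every additive accuracy $\delta\le\delta_0(\alpha)$, our upper and lower bounds agree up to a factor depending only on $\alpha$.

Let $\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $\sigma$. At a fixed small accuracy the complexity is $(\operatorname{tr}\sigma^{-1})^{1-1/\alpha}$ for integer orders, and $\big(\sum_j j^\alpha\sigma_j^{1-\alpha}/\log^{4\alpha}(2j)\big)^{1/\alpha}$ for the other orders. For the max-relative entropy it is $\operatorname{tr}\sigma^{-1}/\delta^2$ up to a factor $O(\log^2 d)$.

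For non-integer orders the estimator refines a familiar practice, that of omitting unlikely events of the reference. It omits each unlikely direction only beyond a certain spectral resolution.

## I. Introduction

### A. Rényi Divergences from a Known Baseline

Motivated by anomaly detection, Skórski [Sko17] asked how many samples of a distribution $p$ are needed to estimate its Rényi divergence from a known baseline $q$. He found that the small probabilities of $q$ govern the answer: the cost is polynomial in the alphabet size exactly when they are non-negligible. This leaves the question of how the cost depends on the baseline.

We answer that question for quantum states. The baseline $\sigma$ may be the intended output of a device or a thermal state, and we receive copies of the actual state $\rho$. We use the sandwiched divergence [MDS+13, WWY14], which for $\alpha>1$ gives the strong converse exponents of quantum hypothesis testing [MO15]. Since $\rho$ need not commute with $\sigma$, the quantity to be estimated is neither a sum over symbols nor a function of the spectrum of $\rho$. Counting symbols and estimating the spectrum are therefore both insufficient.

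### B. Our Contribution and Related Works

*a) Matching bounds for every reference.* Let $0<\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $\sigma$, with $d\ge2$. Put
$$a_j=\sigma_j^{-(1-1/\alpha)},\qquad T=\operatorname{tr}\sigma^{-1},\qquad w(\ell)=\delta\ell^{2\alpha}+\delta^2\ell^{4\alpha}.$$
Theorems 1 and 2 show that for $1<\alpha<\infty$ and $\delta\le\delta_0(\alpha)$ the sample complexity is, up to a factor depending only on $\alpha$,
$$\mathcal N=\frac{a_1}{\delta^2}+H,\qquad H=\begin{cases}T^{1-1/\alpha}\,\delta^{-2/\alpha},&\alpha\text{ an integer},\\[4pt] \Big(\sum_{j=1}^d\dfrac{(ja_j)^\alpha}{w(\log_2 2j)}\Big)^{1/\alpha},&\text{otherwise.}\end{cases}\tag{1}$$
Table I gives examples. Its last row shows that the cost of a single rare direction and the cost of the dimension add. It also shows that the cost grows polynomially with the number of rare directions.

| Reference | Integer $\alpha$ | Non-integer $\alpha$ | See |
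|---|---|---|---|
| $\sigma_{j+1}\ge2\sigma_j$ for all $j$ | $a_1$ | $a_1$ | Cor. 1, Thm. 2 |
| $I/d$ | $d^{2-2/\alpha}$ | $d^2/\log^4d$ | Cor. 3 |
| $m\le d/2$ eigenvalues equal to $\sigma_1$, the others all equal | $a_1m^{1-1/\alpha}+d^{2-2/\alpha}$ | $\frac{a_1m^{1+1/\alpha}}{\log^4 2m}+\frac{d^2}{\log^4d}$ | Cor. 3 |

*Table I. Order of the sample complexity for fixed $1<\alpha<\infty$ and fixed $\delta\le\delta_0(\alpha)$.*

*b) When to omit small probabilities.* For integer orders we use a noncommutative version of the falling-power estimator of [AOST15, Sko17]. For other orders, let $J=\lceil\alpha\rceil$ and
$$g(x)=c_\alpha\int_0^x t^{-2}\sin^{4J^2+4}\!\sqrt t\;dt .$$
This function is entire, and it is increasing and bounded on $[0,\infty)$. We choose $c_\alpha>0$ so that
$$x^\alpha=\int_0^\infty g(sx)\,s^{-\alpha-1}ds\qquad(x\ge0).\tag{2}$$
The term at scale $s$ responds to eigenvalues above roughly $1/s$.

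Applied work often omits the smallest probabilities of the baseline, as discussed in [Sko17]. Doing so outright can change the divergence arbitrarily. Algorithm 1 omits each block of rare directions only beyond its own scale $s_\ell$.

> **Algorithm 1** (non-integer $\alpha>1$).
>
> **Input:** $\alpha$, $\sigma$, a rate $n$, and copies of $\rho$.
>
> **Notation:** for each $\ell\ge1$ with $m_\ell:=2^{\ell-1}\le d$, let $I_\ell=\{j\le d:m_\ell\le j<2m_\ell\}$ and $A_\ell=\operatorname{diag}(a_j\mathbf 1_{j\ge m_\ell})$. Let $c_\ell=a_{m_\ell}/n$ and $b_\ell=m_\ell c_\ell$. The constant $\theta=\theta(\alpha)>0$ is fixed in Appendix A.
>
> 1. Measure $\mathrm{Poi}(n)$ copies in the eigenbasis of $\sigma$, obtaining counts $N_j$.
> 2. Set $\hat x_\ell=100c_\ell+\frac2{nm_\ell}\sum_{j\in I_\ell}a_jN_j$ and $\gamma_\ell=\min\{b_\ell,\sqrt{b_\ell\hat x_\ell}\}$.
> 3. Set $s_0=0$ and $s_\ell=\theta\big/\big(c_\ell+\ell^{-2}\sum_{i\ge\ell}\gamma_i\big)$.
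> 4. Let $F(W)=\sum_\ell\int_{s_{\ell-1}}^{s_\ell}\operatorname{tr}g(sA_\ell W)\,s^{-\alpha-1}ds$.
> 5. On $\mathrm{Poi}(n)$ fresh copies, measure the unbiased estimator $\widehat F$ of Definition 4. Call the outcome $y$.
> 6. Return $\frac1{\alpha-1}\ln\max\{1,y\}$.

*c) Earlier bounds.* The reference $I/d$ corresponds to Rényi entropy. For this reference and integer orders, (1) is due to Acharya, Issa, Shende and Wagner [AISW20]. For non-integer $\alpha>1$, Chen and Wang [CW26] proved the upper bound $O(d^2/\delta^{1/\alpha}+d^{1-1/\alpha}/\delta^2)$, which matches a lower bound of Wang [Wan26a] up to polylogarithmic factors. The change from $\log^2$ to $\log^4$ visible in $w$ is known for spectrum estimation and von Neumann entropy [BST26, Wan26a]. Classical Rényi entropy is settled in [Wan26b].

For other references, Hayashi [Hay24] estimates the relative entropy with $O(d^2)$ copies under additional assumptions. Du et al. [DTE+25] estimate the order-two Petz divergence, with bounds involving the condition number. Qubit lower bounds for the max-relative entropy appear in [QPS26].

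The closest work in spirit concerns fidelity to a known state [Wan26c, LJ26]. Lee and Jo [LJ26] combine spectral truncation with hard instances embedded in spectral subspaces, and obtain bounds that are tight up to logarithms for certain power-law spectra. To our knowledge, no earlier work characterizes the quantum complexity for all references at any order $\alpha>1$.

### C. Our Techniques

Unbiased estimation of an approximating function is a standard method [JVHW15, WY16], used for quantum spectra in [PSTW26, BST26]. Our estimators are quantum U-statistics [GB10]. We write their variance as a Gaussian integral, which is a form of the Segal–Bargmann isometry [Bar61]. A contour integral then bounds it for an arbitrary weight matrix. Eigenvalue interlacing controls the bias from omitted directions, whatever their coherences with the other directions.

For integer orders, the lower bound hides a random rank-one perturbation. It is a reference-dependent version of the instance in [AISW20], analyzed by the quantum second-moment method as in [OW25].

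For other orders we match moments in all dyadic blocks of the spectrum at once. Quantum moment matching was developed in [FOW26, LJ26, Wan26a]. We prove the form we need (Lemma 6) from a growth inequality for Schur polynomials. Our interpolation nodes, squares together with a few extra points, are of the kind used in [Wan26b]. We move them along a flow to obtain integer multiplicities.

### D. Organization

Section II contains the definitions. Sections III and IV state the upper and lower bounds and derive corollaries, and Section V concludes. The theorems are proved in the appendices.

## II. Preliminaries

Throughout, $d\ge2$, the state $\sigma$ has full rank, and matrices are written in its eigenbasis. We write $\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|$ for the operator norm. Trace distance is $\frac12\|\cdot\|_1$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha$. A *Ginibre matrix* has independent standard complex Gaussian entries.

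**Definition 1 (Sandwiched divergence).** Let $A=\operatorname{diag}(a_1,\dots,a_d)$. For $W\succeq0$ let $Q(W)=\operatorname{tr}[(A^{1/2}WA^{1/2})^\alpha]$. Then
$$D_\alpha(\rho\|\sigma)=\frac{\ln Q(\rho)}{\alpha-1}.$$
For $\alpha=\infty$ we take $A=\sigma^{-1}$, and $D_\infty(\rho\|\sigma)=\ln\|A^{1/2}\rho A^{1/2}\|$ is the max-relative entropy.

We abbreviate $X=A^{1/2}\rho A^{1/2}$, $\kappa=\|X\|_\alpha$ and $Q=Q(\rho)$. Hölder's inequality applied to $1=\operatorname{tr}XA^{-1}$ gives $\kappa\ge1$.

**Definition 2 (Sample complexity).** $n_\alpha(\sigma,\delta)$ is the least $n$ for which some measurement of $\rho^{\otimes n}$ returns $D_\alpha(\rho\|\sigma)$ within $\delta$, with probability at least $2/3$, for every state $\rho$.

**Definition 3 (Poisson samples).** For $W\succeq0$, let
$$\mathcal P(W)=e^{-\operatorname{tr}W}\bigoplus_{N\ge0}\frac{W^{\otimes N}}{N!}.$$

Thus $\mathcal P(n\rho)$ consists of $\mathrm{Poi}(n)$ copies of $\rho$. We use two channels.

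- *Merging.* Random interleaving of the copies maps $\mathcal P(W)\otimes\mathcal P(W')$ to $\mathcal P(W+W')$.
- *Thinning.* Given a contraction $E$, apply the instrument $\{E,\sqrt{I-E^*E}\}$ to each copy and keep the copies with the first outcome. This maps $\mathcal P(W)$ to $\mathcal P(EWE^*)$.

**Definition 4 (Falling-power estimator).** Expand an entire function of a matrix as $F(W)=\sum_k\operatorname{tr}(O_kW^{\otimes k})$, where $O_k$ commutes with permutations of the tensor factors. On $N$ copies, set
$$\widehat F=\sum_{k\le N}n^{-k}\sum_{t_1,\dots,t_k\text{ distinct}}(O_k)_{t_1\dots t_k},$$
where the subscripts name the copies on which $O_k$ acts.

If $F$ is real on Hermitian matrices, then $\widehat F$ is Hermitian and can be measured. For integer $\alpha$ and $F(W)=\operatorname{tr}[(AW)^\alpha]$, its diagonal part is the statistic $n^{-\alpha}\sum_j\sigma_j^{1-\alpha}N_j^{\underline\alpha}$ of [Sko17].

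**Lemma 1 (Variance formula).** Let $F$ be entire, of at most exponential growth, and real on Hermitian matrices. Let $G$ be a $d\times d$ Ginibre matrix. In the state $\mathcal P(n\rho)$,
$$\mathbb E\widehat F=F(\rho),\qquad \operatorname{Var}\widehat F=\mathbb E_G\big|F(\rho+n^{-1/2}G\rho^{1/2})-F(\rho)\big|^2 .$$

## III. Upper Bounds on the Sample Complexity

**Theorem 1.** For every $1<\alpha<\infty$, every full-rank $\sigma$ and every $0<\delta\le1$,
$$n_\alpha(\sigma,\delta)\lesssim\mathcal N .$$
Moreover, $n_\infty(\sigma,\delta)\lesssim T\log^2(2d)/\delta^2$.

Appendix A proves Lemma 1 and the theorem. In all four corollaries, $1<\alpha<\infty$.

**Corollary 1 (Geometric spectra).** If $\sigma_{j+1}\ge2\sigma_j$ for all $j$ and $\delta\le1$, then $n_\alpha(\sigma,\delta)\lesssim a_1/\delta^2$.

**Corollary 2 (Non-negligible eigenvalues).** If $\sigma_1\ge d^{-O(1)}$, then $d^{O(1)}$ copies suffice at any fixed accuracy.

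*Proof of Corollaries 1 and 2.* For a geometric spectrum we have $T\le2/\sigma_1$ and $\sum_j(ja_j)^\alpha\lesssim a_1^\alpha$, so $H\lesssim a_1/\delta^2$. For any spectrum, $T\le d/\sigma_1$ and $a_j\le a_1$ give $H\le d^2a_1/\delta^2$. ∎

## IV. Sample Complexity Lower Bounds

**Theorem 2.** For every $1<\alpha\le\infty$ there is $\delta_0(\alpha)>0$ such that, for every full-rank $\sigma$ and every $0<\delta\le\delta_0(\alpha)$,
$$n_\alpha(\sigma,\delta)\gtrsim\mathcal N\quad\text{if }\alpha<\infty,\qquad n_\infty(\sigma,\delta)\gtrsim T/\delta^2 .$$

The proof is in Appendix B. Some restriction on $\delta$ is necessary, because $D_\alpha$ always lies in $[0,\ln(1/\sigma_1)]$.

**Corollary 3 (Two-level references).** Suppose $\sigma_1=\dots=\sigma_m$ and $\sigma_{m+1}=\dots=\sigma_d$, with $1\le m\le d/2$. For fixed $\delta\le\delta_0(\alpha)$, the complexity has the order given in the last row of Table I.

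*Proof.* For $j>m$ we have $1/d\le\sigma_j\le2/d$. Substitute this in (1), and use $\sum_{j\le m}j^\alpha/\log^{4\alpha}(2j)\asymp m^{\alpha+1}/\log^{4\alpha}(2m)$. ∎

**Corollary 4 (Polynomial complexity).** For fixed $\delta\le\delta_0(\alpha)$, a family of full-rank references has complexity $d^{O(1)}$ if and only if $\sigma_1\ge d^{-O(1)}$.

*Proof.* Combine Corollary 2 with $n_\alpha\gtrsim a_1$. ∎

## V. Conclusion

The dichotomy of [Sko17] holds for quantum states, and (1) refines it to the exact order for each full-rank reference, each finite $\alpha>1$ and each sufficiently small accuracy. The whole spectrum of the reference enters the answer. We leave a factor $\log^2d$ open at $\alpha=\infty$. We have not treated the Petz divergence, single-copy measurements, or the running time of our measurements.

## Appendix A. Proof of Theorem 1

### A.1 Variance estimates

*Proof of Lemma 1.* For $F_B(W)=e^{\operatorname{tr}BW}$ we have $\widehat F_B=(I+B/n)^{\otimes N}$. With $\tilde\rho=\rho+n^{-1/2}G\rho^{1/2}$, the Poisson and Gaussian generating functions give
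$$\mathbb E\big[\widehat F_B\widehat F_{B'}^*\big]=\exp\big(\operatorname{tr}\rho B+\operatorname{tr}\rho B'^*+n^{-1}\operatorname{tr}\rho BB'^*\big)=\mathbb E_G\big[F_B(\tilde\rho)\overline{F_{B'}(\tilde\rho)}\big].$$
Comparing Taylor coefficients in $B$ and $B'^*$ shows that the two outer expressions agree for any two polynomials. Taking one polynomial to be $1$ gives the mean.

For general $F$, Cauchy's estimates show that its Taylor polynomials, evaluated at $\tilde\rho$, converge in $L^2(G)$. Their estimators therefore form a Cauchy sequence in mean square. For each $N$ this sequence is eventually equal to $\widehat F$, so the identities pass to the limit. ∎

Consider $F(W)=\operatorname{tr}f(BW)$ with $B\succeq0$. Put
$$Z=B^{1/2}\rho^{1/2},\qquad X_B=ZZ^*,\qquad V=n^{-1/2}B^{1/2}GZ^* .$$
Then $F(\tilde\rho)=\operatorname{tr}f(X_B+V)$. Let $Y_r$ be its part of degree $r$ in $G$. These parts are orthogonal because $G$ and $e^{i\phi}G$ have the same law. Hence
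$$\operatorname{Var}\widehat F=\sum_{r\ge1}\mathbb E|Y_r|^2 .$$

**Lemma 2.** For fixed matrices $M,M_1,\dots,M_r$:

(a) $\mathbb E|\operatorname{tr}(GM_1\cdots GM_r)|^2\le r!\prod_i\|M_i\|_2^2$.

(b) $\mathbb E|\operatorname{tr}[(GM)^r]|^2\le r\,(\|M\|_2^2+r\|M\|^2)^r$.

*Proof.* (a) The trace pairs $G^{\otimes r}$ with a tensor of norm $\prod_i\|M_i\|_2$. By Wick's formula, its second moment is $r!$ times the squared norm of the symmetrized tensor.

(b) By unitary invariance, assume $M=\operatorname{diag}(\mu_i)$ with $\mu_i\ge0$. Let $\zeta$ be the cycle $(1\,2\cdots r)$. Wick's formula gives
$$\mathbb E|\operatorname{tr}[(GM)^r]|^2=\sum_{\pi\in S_r}\ \prod_{\text{cycles }o\text{ of }\pi^{-1}\zeta\pi\zeta^{-1}}\ \sum_i\mu_i^{2|o|}.$$
Each permutation arises as $\pi^{-1}\zeta\pi\zeta^{-1}$ at most $r$ times. A cycle $o$ contributes at most $xy^{|o|-1}$, where $x=\|M\|_2^2$ and $y=\|M\|^2$. Finally,
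$$\sum_{\pi\in S_r}x^{\mathrm{cyc}(\pi)}y^{r-\mathrm{cyc}(\pi)}=\prod_{i=0}^{r-1}(x+iy).\qquad∎$$

For finite $\alpha$ take $n=\mathcal N/\eta$, where $\eta=\eta(\alpha)\le1$ is small. We will show that $\widehat F$ estimates $Q$ with bias and standard deviation $O(\sqrt\eta\,\delta Q)$. For non-integer orders this is conditional on an event of probability at least $0.98$.

Chebyshev's inequality then gives additive error $\delta$ for $D_\alpha$ with probability at least $0.8$. At most two Poisson batches are used, and they exceed $40n$ copies with probability at most $0.05$. The theorem follows.

### A.2 Integer orders and order infinity

Take $B=A$ and $f(x)=x^\alpha$. Then $Y_r$ is a sum of $\binom\alpha r$ terms $n^{-r/2}\operatorname{tr}(GM_1\cdots GM_r)$, where
$$M_i=Z^*X^{k_i}A^{1/2},\qquad\sum_i(k_i+1)=\alpha,\qquad\|M_i\|_2^2=\operatorname{tr}AX^{2k_i+1}.$$
Hölder's inequality gives $\operatorname{tr}AX\le\kappa T^{1-1/\alpha}$ and $\operatorname{tr}AX^{2\alpha-1}\le a_1\kappa^{2\alpha-1}$. So
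$$\operatorname{tr}AX^{2k+1}\le\eta n\,\kappa^{2k+1}\delta^{2(k+1)/\alpha}$$
holds for $k=0$ and for $k=\alpha-1$. It holds in between because the left side is log-convex in $k$. Lemma 2(a) now gives
$$\mathbb E|Y_r|^2\lesssim\eta^r\kappa^{2\alpha-r}\delta^2\le\eta\delta^2Q^2 .$$
The estimator is unbiased, so this case is complete.

For $\alpha=\infty$, take $f(x)=x^k$ with $k=\lceil\ln(2d)/\delta\rceil$. The same expansion, with $\|M_i\|_2^2\le T\kappa^{2k_i+1}$, gives
$$\operatorname{Var}\widehat F\le\kappa^{2k}\sum_{r\ge1}\binom kr^2r!\,(T/n)^r\le\kappa^{2k}\big(e^{k^2T/n}-1\big).$$
For $n=100k^2T$, the outcome lies in $[\kappa^k/2,\,2d\kappa^k]$ with probability at least $0.9$. Its logarithm divided by $k$ is then within $\delta$ of $D_\infty$.

### A.3 Non-integer orders

**Lemma 3.** Let $f=g$ and $B\succeq0$, and put
$$h_r=\frac1n\Big(\frac{\|B\|}r+\frac1{r^2}\operatorname{tr}\big[B\min(1,X_B/r^2)\big]\Big),$$
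where the minimum is taken by functional calculus. There is $C_0=C_0(\alpha)\ge1$ such that:

(a) $\mathbb E|Y_r|^2\le(C_0h_r)^r$ for all $r\ge1$.

(b) $\mathbb E|Y_r|^2\le C_0h_1^{r-1}\,\frac{\|B\|}n\operatorname{tr}\big[\min(1,X_B)^{2J}\big]$ for $1\le r\le2J$.

*Proof.* For small $V$, Cauchy's formula and integration by parts give
$$\operatorname{tr}g(X_B+V)-\operatorname{tr}g(X_B)=-\frac1{2\pi i}\oint g'(z)\ln\det\big(I-V(z-X_B)^{-1}\big)\,dz .$$
Expanding the logarithm yields
$$Y_r=\frac{n^{-r/2}}{2\pi i\,r}\oint g'(z)\operatorname{tr}\big[(GM(z))^r\big]dz,\qquad M(z)=Z^*(z-X_B)^{-1}B^{1/2}.$$

For $v\ge1$, move the contour to the parabola $z=(u+iv)^2$, $u\in\mathbb R$. This is allowed because $g'(z)=O(|z|^{-2})$ inside it. On the parabola, $\int|g'(z)||dz|\le Ce^{Cv}$.

Also, for $x\ge0$,
$$|z-x|^2=|u+iv-\sqrt x|^2\,|u+iv+\sqrt x|^2\ge v^2(v^2+x).$$
Therefore
$$M^*M=B^{1/2}X_B|z-X_B|^{-2}B^{1/2}\preceq v^{-2}B^{1/2}\min(1,X_B/v^2)B^{1/2}.$$
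With $v=r$ this gives $\|M\|_2^2+r\|M\|^2\le nh_r$. Lemma 2(b) and Minkowski's inequality prove (a).

For (b) take $v=1$, so that $|z|\ge1$. Let $\chi_z(x)=(x/z)^J$ for $x\le1$, and $\chi_z(x)=1$ for $x>1$. Split $M=M'+M''$, where
$$M''=Z^*(z-X_B)^{-1}\chi_z(X_B)B^{1/2}.$$
Then $z^JM'(z)$ is a polynomial in $z$. Since $g'$ vanishes to order $2J^2\ge rJ$ at zero, the function $g'(z)\operatorname{tr}[(GM')^r]$ is entire, and its integral vanishes.

The difference $\operatorname{tr}[(GM)^r]-\operatorname{tr}[(GM')^r]$ telescopes into $r$ traces. Each has one factor $GM''$, and its other factors are $GM$ or $GM'$. Since $|\chi_z(x)|\le\min(1,x)^J$, we have
$$\|M''\|_2^2\le\|B\|\operatorname{tr}[\min(1,X_B)^{2J}],\qquad\|M'\|_2\le2\|M\|_2\le2\sqrt{nh_1}.$$
Lemma 2(a) proves (b). ∎

We now analyze Algorithm 1 with $\theta=1/(96C_0)$. The cutoffs $s_\ell$ increase with $\ell$. Put
$$\Gamma=\sum_\ell m_\ell s_\ell^{-\alpha}.$$

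*Step 1: the first batch.* Let $x_\ell=m_\ell^{-1}\sum_{j\in I_\ell}X_{jj}$. By convexity,
$$\sum_\ell m_\ell x_\ell^\alpha\le\sum_jX_{jj}^\alpha\le Q .$$
The statistic $(nm_\ell)^{-1}\sum_{j\in I_\ell}a_jN_j$ has mean $x_\ell$ and variance at most $c_\ell x_\ell/m_\ell$. Except with probability $1/(100m_\ell)$, its error is at most $10\sqrt{c_\ell x_\ell}\le x_\ell/2+50c_\ell$. So with probability at least $0.98$,
$$x_\ell\le\hat x_\ell\le3x_\ell+200c_\ell\qquad\text{for all }\ell .$$
Fix an outcome of the first batch with this property.

*Step 2: bias.* The matrix $X_{A_\ell}$ is a principal submatrix of $X$, padded with zeros. By Cauchy interlacing and the monotonicity of $g$, each deletion of a row and its column lowers $\operatorname{tr}g(sX)$ by an amount in $[0,g(\infty)]$.

Block $I_\ell$ is missing from $F$ exactly at the scales $s>s_\ell$. By (2),
$$0\le Q-F(\rho)\le g(\infty)\sum_\ell m_\ell\int_{s_\ell}^\infty s^{-\alpha-1}ds\lesssim\Gamma .$$

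*Step 3: standard deviation.* By Lemma 1 and Minkowski's inequality, it suffices to integrate the standard deviations of the individual scales.

Let $B=sA_\ell$ with $s\le s_\ell$, and let $t=s/r^2$. For $Y\succeq0$, the $j$th diagonal entry of $\min(1,Y)$ is at most $\min(1,Y_{jj})$. Summing over blocks and using the definition of $s_\ell$, we get
$$\begin{aligned}h_r&\le sc_\ell+\sum_{i\ge\ell}\min\{tb_i,\,t^2b_ix_i\}\\&\le sc_\ell+\sum_{i\ge\ell}(t\gamma_i+t^2\gamma_i^2)\le3\theta\,\frac s{s_\ell}\max\{1,(\ell/r)^4\}.\end{aligned}$$
Lemma 3(a) gives
$$\mathbb E|Y_r|^2\le\Big(\frac s{32s_\ell}\Big)^r\max\{1,(\ell/r)^{4r}\}.\tag{3}$$
Since $(\ell/(2r))^{4r}\le e^{2\ell/e}\le4^\ell$, the standard deviation at this scale is at most $2^\ell$. Hence the integrals with $\ell\ge2$ contribute at most
$$\sum_{\ell\ge2}2^\ell s_{\ell-1}^{-\alpha}\lesssim\Gamma .$$

Now let $\ell=1$. By (3), the degrees $r>2J$ together have standard deviation $O((s/s_1)^J)$. As $J>\alpha$, they contribute $O(s_1^{-\alpha})=O(\Gamma)$.

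For the degrees $r\le2J$, use Lemma 3(b), the bound $h_1\le1$, and
$$\operatorname{tr}[\min(1,sX)^{2J}]\le\min\{(s\kappa)^\alpha,(s\kappa)^{2J}\}.$$
Their contribution is at most a constant times
$$\int_0^\infty\sqrt{\frac{sa_1}n}\,\min\{(s\kappa)^{\alpha/2},(s\kappa)^J\}\,s^{-\alpha-1}ds\lesssim\sqrt{\frac{a_1}n}\,\kappa^{\alpha-1/2}\le\sqrt\eta\,\delta Q .$$
The integral converges at infinity because $\alpha>1$.

*Step 4: the size of $\Gamma$.* Put $u_\ell=m_\ell b_\ell^\alpha/w(\ell)$ and $U=\sum_\ell u_\ell$. Compare $u_1$ with the term $j=1$ of (1). For $\ell\ge2$, compare $u_\ell$ with the terms $j\in I_{\ell-1}$, for which $a_j\ge a_{m_\ell}$. This gives $U\lesssim(H/n)^\alpha\le\eta$.

Next, $m_\ell c_\ell^\alpha=u_\ell w(\ell)/m_\ell^\alpha\lesssim\delta u_\ell$. With Step 1, this implies $\sum_\ell m_\ell\hat x_\ell^\alpha\lesssim Q$.

For $i\ge\ell$ we have
$$m_\ell^{1/\alpha}\ell^{-2}\le2^{-(i-\ell)/\alpha}(1+i-\ell)^2\,m_i^{1/\alpha}i^{-2}.$$
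The factor depending on $i-\ell$ is summable. Young's convolution inequality therefore gives
$$\Gamma\lesssim\sum_\ell m_\ell c_\ell^\alpha+\sum_\ell m_\ell\gamma_\ell^\alpha\ell^{-2\alpha}.$$
Consider a term of the last sum.

- If $\delta\ell^{2\alpha}\le1$, then $\gamma_\ell\le b_\ell$ bounds it by $2\delta u_\ell$.
- Otherwise $\gamma_\ell\le\sqrt{b_\ell\hat x_\ell}$ bounds it by $\delta\sqrt{2u_\ell m_\ell\hat x_\ell^\alpha}$.

By Cauchy–Schwarz, $\Gamma\lesssim\delta(U+\sqrt{UQ})\lesssim\sqrt\eta\,\delta Q$. Together with Steps 2 and 3, this proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Throughout, $\delta$ is sufficiently small in terms of $\alpha$. The order is finite unless stated otherwise.

### B.1 The term $a_1/\delta^2$ and a reduction

We begin with a two-point argument, as in [Sko17]. Let $\rho_t$ be diagonal, with first entry $t$ and the other entries proportional to those of $\sigma$. Then
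$$Q(\rho_t)=(a_1t)^\alpha+(1-t)^\alpha(1-\sigma_1)^{1-\alpha}.$$
Put $t_0=1/a_1$, so that $\sigma_1\le t_0\le2^{-(1-1/\alpha)}$. We have $Q(\rho_{t_0})\le2$. For $t\ge t_0$, the derivative of $Q(\rho_t)$ is at least $\alpha(a_1-1)\gtrsim a_1$.

So for $t_1=t_0(1+C\delta)$ with $C$ large, the two divergences differ by more than $2\delta$. The $\chi^2$-divergence of the two diagonals is
$$\frac{(t_1-t_0)^2}{t_0(1-t_0)}\lesssim\frac{\delta^2}{a_1}.$$
Le Cam's bound gives
$$n_\alpha(\sigma,\delta)\gtrsim a_1/\delta^2.\tag{4}$$
This also holds for $\alpha=\infty$, where $D_\infty(\rho_t\|\sigma)=\ln(a_1t)$ for $t\ge t_0$.

From now on let $n=C_1n_\alpha(\sigma,\delta)$, with $C_1$ a large constant.

**Lemma 4.** Let $W,W'$ be random positive semidefinite matrices of trace at least $1/2$. Suppose that $\ln Q(W)$ and $\ln Q(W')$ are constants differing by more than $6\alpha\delta$. Then $\mathbb E\mathcal P(nW)$ and $\mathbb E\mathcal P(nW')$ have trace distance at least $0.8$.

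*Proof.* We have
$$\ln Q(W)=(\alpha-1)D_\alpha(W/\operatorname{tr}W\,\|\,\sigma)+\alpha\ln\operatorname{tr}W .$$
By (4), $n\gtrsim C_1/\delta^2$. So with probability at least $0.95$, the number of copies in $\mathcal P(nW)$ is within a factor $1\pm\delta$ of $n\operatorname{tr}W$.

In that case there are enough copies for the median of several runs of an optimal estimator to succeed with probability at least $0.95$. We thus learn $\ln Q(W)$ within $3\alpha\delta$, with probability at least $0.9$. The same holds for $W'$, and thresholding distinguishes the two states. ∎

### B.2 Integer orders and order infinity

Let $\pi_j=1/(T\sigma_j)$. This is a probability vector with largest entry $\pi_1$. If $\pi_1>1/(2\alpha)$, then $T^{1-1/\alpha}\lesssim a_1$ and (4) suffices.

Otherwise let $v_j=\pm\sqrt{\pi_j}$, with independent uniform signs. For $0<\tau\le1$ define
$$\bar X=\operatorname{diag}\big(\sigma_j^{1/\alpha}+\pi_j^{1/\alpha}+\tau\pi_j\big),\qquad\Delta_v=\tau(vv^*-\operatorname{diag}\pi).$$
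Let $\bar W=A^{-1/2}\bar XA^{-1/2}$ and $W_v=A^{-1/2}(\bar X+\Delta_v)A^{-1/2}$. These matrices are positive semidefinite and have the same trace, which is at least $1$. Also $Q(\bar W)\le3^\alpha$.

*Separation.* Conjugation by a diagonal sign matrix shows that $Q(W_v)$ does not depend on the signs. When all signs are positive, $\bar X$ and $\Delta_v$ have nonnegative entries. Hence
$$Q(W_v)-Q(\bar W)\ge\operatorname{tr}\Delta_v^\alpha\ge\tau^\alpha(1-\alpha\pi_1)\ge\tau^\alpha/2 .$$
Here $\tau^{-\alpha}\operatorname{tr}\Delta_v^\alpha$ is the probability that $\alpha$ independent draws from $\pi$ have no equal cyclic neighbours. Taking $\tau^\alpha=C\delta$ with $C$ large makes Lemma 4 applicable.

*Indistinguishability.* For states $\omega$ and $\omega_0\succ0$, Hölder's inequality gives
$$\|\omega-\omega_0\|_1^2\le\operatorname{tr}(\omega_0^{-1/2}\omega\,\omega_0^{-1/2}\omega)-1 .$$
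Take $\omega_0=\mathcal P(n\bar W)$ and $\omega=\mathbb E\mathcal P(nW_v)$. Let $v'$ be an independent copy of $v$. The trace on the right equals
$$\mathbb E\exp\Big(n\operatorname{tr}\big[\bar W^{-1/2}W_v\bar W^{-1/2}W_{v'}-\bar W\big]\Big)=\mathbb E\exp\Big(n\tau^2\sum_{i\ne j}\varepsilon_i\varepsilon_j\mu_i\mu_j\Big),$$
where the $\varepsilon_j$ are independent uniform signs and $\mu_j=\pi_j/\sqrt{a_j\bar X_{jj}}$.

The double sum is at most $(\sum_j\varepsilon_j\mu_j)^2$. Comparison with Gaussian moments bounds the expectation by $(1-2n\tau^2\sum_j\mu_j^2)^{-1/2}$, whenever the base is positive. Since $a_j=(T\pi_j)^{1-1/\alpha}$,
$$\sum_j\mu_j^2\le\sum_j\pi_j^{2-1/\alpha}/a_j=T^{-(1-1/\alpha)}.$$
If $n\tau^2\le T^{1-1/\alpha}/4$, the trace distance is below $1/2$, contradicting Lemma 4. Thus $n\gtrsim T^{1-1/\alpha}\delta^{-2/\alpha}$.

*Order infinity.* If $\pi_1>1/2$, use (4). Otherwise take $\bar X=I$ and the same $\Delta_v$, with $\tau=C\delta$. Now $\bar W=\sigma$ and $W_v$ are states, and $\|I+\Delta_v\|\ge1+\tau/2$. The median of several estimates therefore distinguishes them, as in Lemma 4. Here $\sum_j\mu_j^2=1/T$, so the same computation gives $n\gtrsim T/\delta^2$.

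### B.3 Two lemmas on matching moments

Write $p_\beta(x)=\sum_ix_i^\beta$.

**Lemma 5.** Let $\alpha>1$ be a non-integer. For all sufficiently large integers $\ell$ and $M=2^{\ell-2}$, there are $y,y'\in[0,C\ell^2]^M$ such that
$$p_k(y)=p_k(y')\quad(k=1,\dots,4\ell),\qquad p_\alpha(y)\le CM,\qquad p_\alpha(y')-p_\alpha(y)\ge cM .$$

*Proof.* Let $q=J+2$. Let $\xi$ list the $4\ell+q$ distinct integers $1,\dots,q$ and $(q+1)j^2$, $1\le j\le4\ell$. For $x$ in the box $|x_i-\xi_i|\le1/4$, define
$$\omega_i(x)=x_i\prod_{j\ne i}\frac{x_j}{x_j-x_i},\qquad\text{so that}\qquad\sum_i\frac{\omega_i(x)}{t+x_i}=\prod_j\frac{x_j}{t+x_j}.$$
Integrate against $t^{\beta-1}$ for $0<\beta<1$, and continue analytically. For $0<\beta<4\ell+q$ this gives
$$\sum_i\omega_i(x)x_i^{\beta-1}=\frac{\sin\pi\beta}\pi\int_0^\infty t^{\beta-1}\prod_j\frac{x_j}{t+x_j}\,dt.\tag{5}$$
The right side vanishes at integers $\beta$. The product is at least $e^{-Ct}$, because $\sum_j1/x_j\le C$. So at $\beta=\alpha$ the right side has a fixed sign and absolute value at least $c$.

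We claim that $|\omega_i(x)|\le C\xi_i^{1-q}$ on the box. First take $x=\xi$. For the node $(q+1)j^2$, the other square nodes contribute the factor
$$\prod_{i\le4\ell,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,((4\ell)!)^2}{(4\ell-j)!\,(4\ell+j)!}\le2,$$
and the $q$ small nodes contribute $O(j^{-2q})$. For a small node, the claim follows from the convergence of $\prod_j\big(1-\frac q{(q+1)j^2}\big)^{-1}$.

Moving within the box multiplies the $j$th factor by at most $(1+1/\xi_j)(1+1/|\xi_i-\xi_j|)$. The product of these numbers over $j\ne i$ is bounded uniformly in $i$ and $\ell$. This proves the claim.

Give node $i$ the multiplicity $\nu_i=\lceil M\xi_i^{1-q}/4\rceil$. For large $\ell$ we have $\sum_i\nu_i\le M$, and $\sum_i\nu_ix_i^\alpha\le CM$ on the box.

Starting at $\xi$, follow the flow $\dot x_i=M\omega_i(x)/\nu_i$. By the claim, each coordinate has speed $O(1)$, so the flow stays in the box for a time $c>0$. By (5), it preserves $\sum_i\nu_ix_i^k$ for $k\le4\ell$ and changes $\sum_i\nu_ix_i^\alpha$ by at least $cM$.

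Take the two endpoints with these multiplicities, pad them with zeros, and let $y'$ be the one with the larger $p_\alpha$. ∎

**Lemma 6.** Let $L\ge1$, and let $x,y\in[0,\infty)^m$ satisfy $p_k(x)=p_k(y)$ for $k=1,\dots,L$. Suppose that $S=p_1(x)>0$ and that all entries of $x$ and $y$ are at most $\sqrt S/8$. For a Haar unitary $U$, the states $\mathbb E\mathcal P(U\operatorname{diag}(x)U^*)$ and $\mathbb E\mathcal P(U\operatorname{diag}(y)U^*)$ have trace distance at most
$$2^{-4\sqrt S}+\exp(m^22^{-L})-1 .$$

*Proof.* We use standard facts about the Schur polynomials $s_\lambda$ [Mac95, Ch. I; Sta99, Ch. 7]. Let $\mathrm{hk}(\lambda)$ be the product of the hook lengths of a partition $\lambda$. By Schur–Weyl duality, the trace distance equals the total variation between $P_x$ and $P_y$, where
$$P_x(\lambda)=e^{-S}s_\lambda(x)/\mathrm{hk}(\lambda).$$

*Few rows.* Let $R=\lfloor4\sqrt S\rfloor$, and let $\Lambda$ be the set of partitions with at most $R$ rows. By the RSK correspondence, $P_x$ is the law of the shape of a word of $\mathrm{Poi}(S)$ independent letters drawn from $x/S$. The number of rows is the length of the longest strictly decreasing subsequence.

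The expected number of such subsequences of length $r=R+1$ is at most $S^r/(r!)^2\le(e^2/16)^r$. Therefore $P_x(\Lambda^c)\le2^{-4\sqrt S}$.

*Growth.* Put $\Phi_\lambda=\mathrm{hk}(\lambda)s_\lambda(x)$. We show that
$$\Phi_\lambda\ge(S/2)^{|\lambda|-|\mu|}\,\Phi_\mu\qquad(\mu\subseteq\lambda\in\Lambda).\tag{6}$$
Let $G$ be an $m\times m$ Ginibre matrix with columns $G_j$, and let $D=\operatorname{diag}(x)$. Let $\det_j$ be the $j$th leading principal minor of $G^*DG$, with $\det_0=1$. These minors are almost surely positive for $j\le R$, since $D$ has rank at least $8\sqrt S$.

By Wick's formula, $\mathbb E(G^*DG)^{\otimes k}=\sum_{\pi\in S_k}p_\pi(x)\,\pi$, where $p_\pi$ is the product of power sums over the cycle lengths of $\pi$. By Frobenius' formula, this operator acts as the scalar $\Phi_\lambda$ on the $\lambda$-isotypic subspace. Evaluating it at a unit highest weight vector gives
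$$\Phi_\lambda=\mathbb E\,\Psi_\lambda,\qquad\Psi_\lambda=\prod_j{\det}_j^{\lambda_j-\lambda_{j+1}}.$$

Suppose $\lambda$ is $\mu$ with one box added in row $i\le R$. By the Schur complement formula,
$$\Psi_\lambda=\Psi_\mu\cdot G_i^*YG_i,\qquad Y=D^{1/2}(I-\Pi)D^{1/2},$$
where $\Pi$ projects onto the span of $D^{1/2}G_1,\dots,D^{1/2}G_{i-1}$. Thus $\operatorname{tr}Y\ge S-R\sqrt S/8\ge S/2$.

Condition on all columns except $G_i$, and write $G_i$ in an eigenbasis of $Y$, with coordinates $z_j$. By Cauchy–Binet, $\Psi_\mu$ is a sum of terms $|f(z)|^2$, with $f$ a holomorphic polynomial. Monomials are orthogonal and $\mathbb E|z_j|^{2k}=k!$, so $\mathbb E|z_jf|^2\ge\mathbb E|f|^2$. Summing against the eigenvalues of $Y$ gives $\Phi_\lambda\ge(S/2)\Phi_\mu$. Iterating proves (6).

*Comparison.* Regard $s_\lambda$ as a polynomial in the power sums. The Murnaghan–Nakayama rule states that
$$k\,\frac{\partial s_\lambda}{\partial p_k}=\sum_\mu(K_k)_{\lambda\mu}s_\mu,$$
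where $(K_k)_{\lambda\mu}=\pm1$ if $\lambda/\mu$ is a border strip of size $k$, and is zero otherwise.

Restrict these matrices to $\Lambda$, which is closed under removing boxes. A strip of given size added to or removed from a given partition is determined by its top row. So each row and column of $K_k$ has at most $R\le m$ nonzero entries. The entrywise absolute value $|K_k|$ therefore has norm at most $m$ on $\ell^2(\Lambda)$.

By Taylor's formula, the vector $(s_\lambda(y))_\lambda$ is obtained from $(s_\mu(x))_\mu$ by applying
$$\exp\Big(\sum_{k>L}\frac{p_k(y)-p_k(x)}kK_k\Big).$$
For $\mu\subseteq\lambda\in\Lambda$, (6) gives
$$\frac{e^{-S}s_\mu(x)}{\mathrm{hk}(\lambda)}=\sqrt{P_x(\lambda)P_x(\mu)\frac{\Phi_\mu}{\Phi_\lambda}}\le\sqrt{P_x(\lambda)P_x(\mu)}\;(2/S)^{(|\lambda|-|\mu|)/2}.$$
Also $|p_k(y)-p_k(x)|\,(2/S)^{k/2}\le m2^{-k}$. Expanding the exponential and taking absolute values, we obtain
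$$\sum_{\lambda\in\Lambda}|P_y(\lambda)-P_x(\lambda)|\le\Big\langle\sqrt{P_x},\Big(e^{\sum_{k>L}m2^{-k}|K_k|}-I\Big)\sqrt{P_x}\Big\rangle\le\exp(m^22^{-L})-1 .$$
Adding $P_x(\Lambda^c)$ bounds the total variation. ∎

### B.4 Non-integer orders

Use the blocks $I_\ell$ with $\ell\ge\ell_0$ and $4m_\ell\le d$, where $\ell_0=\ell_0(\alpha)$ is large. All sums over $\ell$ below run over these blocks. Put $\bar a_\ell=a_{2m_\ell}$.

In (1), charge the terms $j\in I_{\ell+1}$ to block $\ell$, and charge all later terms to the last block. Each block receives at most $6m_\ell$ terms, all with $a_j\le\bar a_\ell$ and $j\asymp m_\ell$. Only $O(1)$ initial terms remain, even if there are no blocks. Hence
$$H^\alpha\lesssim\frac{a_1^\alpha}\delta+\sum_\ell\frac{m_\ell(m_\ell\bar a_\ell)^\alpha}{w(\ell)}.\tag{7}$$
The first term is $O(n^\alpha)$ by (4). It remains to bound the sum.

*The instances.* Let $\delta'=K\delta\le1$, with $K\ge1$ chosen below. Put
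$$z_\ell=\min\{\ell^2,\delta'^{-1/\alpha}\}\ge1,\qquad\beta_\ell=c_0m_\ell z_\ell/\ell^4 .$$
Take the two vectors of Lemma 5, which have length $m_\ell/2$. Append $m_\ell/2$ entries equal to $z_\ell$ to each, and multiply by $\beta_\ell$. Call the results $y_\ell$ and $y_\ell'$.

Their common sum is at least $\beta_\ell m_\ell z_\ell/2$, and their entries are at most $C\beta_\ell\ell^2$. For small $c_0=c_0(\alpha)$, Lemma 6 therefore applies with $L=4\ell$ and $S\gtrsim m_\ell^2/\ell^4$. Choose $\ell_0$, independently of $K$, so that the resulting distance bounds sum to at most $1/2$.

For $0<t\le1$, let $E_\ell=\operatorname{diag}(\sqrt{t\bar a_\ell/a_j})_{j\in I_\ell}$, which is a contraction. With independent Haar unitaries $U_\ell$, define
$$W=\frac1n\bigoplus_\ell E_\ell U_\ell\operatorname{diag}(y_\ell)U_\ell^*E_\ell\ \oplus\ \operatorname{diag}(\sigma_j)_{j>d/2},$$
with zeros on the unused coordinates. Define $W'$ in the same way from the $y_\ell'$.

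Both matrices have trace at least $1/2$. By thinning and merging, $\mathbb E\mathcal P(nW)$ and $\mathbb E\mathcal P(nW')$ have trace distance at most $1/2$.

*Separation.* On $I_\ell$ we have $A^{1/2}E_\ell=\sqrt{t\bar a_\ell}\,I$. So $Q(W)$ and $Q(W')$ do not depend on the unitaries. Let
$$\Sigma=\sum_\ell m_\ell(\bar a_\ell\beta_\ell/n)^\alpha .$$
Lemma 5 and $z_\ell^\alpha\le1/\delta'$ give
$$Q(W')-Q(W)\ge c\,t^\alpha\Sigma,\qquad Q(W)\le1+Ct^\alpha\Sigma/\delta',$$
with $c$ and $C$ independent of $K$.

Suppose $\Sigma\ge\delta'$, and choose $t$ so that $t^\alpha\Sigma=\delta'$. Then $Q(W')/Q(W)\ge1+cK\delta/(1+C)$. For a large enough constant $K=K(\alpha)$, this contradicts Lemma 4.

Hence $\Sigma<\delta'$, which means
$$n^\alpha>c_0^\alpha\sum_\ell m_\ell(m_\ell\bar a_\ell)^\alpha\min\Big\{\frac1{\delta'\ell^{2\alpha}},\frac1{\delta'^2\ell^{4\alpha}}\Big\}\gtrsim\sum_\ell\frac{m_\ell(m_\ell\bar a_\ell)^\alpha}{w(\ell)}.$$
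By (7), $n\gtrsim H$. Together with (4), this proves Theorem 2. ∎
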